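# SMOOTH PREDICTIVE REGRET MATCHING⁺ CONVERGES AT RATE O(1/T) FOR EVERY STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smooth Predictive Regret Matching$^+$ (SPRM$^+$) keeps the 1-norm of the accumulated regrets above a floor $R$. Its $O(1/T)$ convergence rate in two-player zero-sum games has been proved only when the step size $\eta$ is small relative to $R$. To remove this condition, Meng et al. (2026) raise the floor adaptively, and other recent algorithms prevent the regret norm from decreasing. We ask whether the floor has to rise at all. With two players, it does not. For every $\eta,R>0$, unmodified SPRM$^+$ has duality gap $O((R/\eta+D^4\Delta^2\eta/R)/T)$, where $D$ bounds the number of actions and $\Delta$ is the payoff range. Its social regret is bounded in all two-player general-sum games as well. These results hold although the regret norms can shrink and the strategies can cycle forever. One fixed $4\times4$ game shows that the dependence on $\eta$ and $R$ is tight over their whole range. With three players, the social regret can instead grow as $\sqrt T$.

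## 1 INTRODUCTION

Regret Matching (RM) (Hart and Mas-Colell, 2000) and its variants RM$^+$ (Tammelin, 2014) and Predictive RM$^+$ (PRM$^+$) (Farina et al., 2021) are standard methods for learning a Nash equilibrium (NE). They need no tuning, but their guaranteed convergence rate is $O(1/\sqrt T)$.

Farina et al. (2023) traced the slow convergence of PRM$^+$ to instability near the origin of the regret space. Their algorithm SPRM$^+$ excludes regret vectors of 1-norm below $R$. It converges at rate $O(1/T)$ when $R/\eta$ exceeds a game-dependent threshold. Because of this condition, SPRM$^+$ is regarded as an algorithm that must be tuned. Meng et al. (2026) therefore proposed MI-SPRM$^+$, whose Adaptive Regret Domain (ARD) raises the floor whenever a stability test fails.

This design suggests a question: *what happens if the floor is too low and is never raised?* One might expect a return to the $1/\sqrt T$ behavior of PRM$^+$. We show that with two players, any positive floor gives the $O(1/T)$ rate. In particular, MI-SPRM$^+$ remains a parameter-free $O(1/T)$ algorithm after its floor update is deleted.

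We also determine the price of a poorly chosen floor. For a fixed dimension $D\ge4$ and a fixed payoff range, the worst-case constant in front of $1/T$ is $\Theta(R/\eta+\eta/R)$. Finally, we show that the guarantee fails with three players, where ARD does make a qualitative difference.

## 2 RELATED WORK

**Smooth RM$^+$ variants.** The regret bounds of Farina et al. (2023) and the last-iterate results of Cai et al. (2025) assume a small step size. Meng et al. (2026, Theorem B.1) state the condition as $\eta<R/\sqrt{8D(2L^2+4DL^2+4DP^2)}$, where $L$ and $P$ bound the Lipschitz constant and the size of the loss gradients. Their analysis of MI-SPRM$^+$ uses the fact that the stability test stops failing once the floor reaches the corresponding threshold.

**Scale-invariant RM variants.** Zhang et al. (2025) obtain the $O(1/T)$ rate with an extragradient version of IR-PRM$^+$, a modification of PRM$^+$ whose regret norm never decreases. Sullins and Kash (2026) extend this to predictions based on the previous utility. Their argument is the closest to ours. They observe that self-play damps itself once the *product* of the two regret norms is large, and monotonicity ensures that the product stays large. Products of step sizes play a similar role for optimistic exponential weights (Hadiji and Sachs, 2026). Nguyen et al. (2026) dispense with norm monotonicity by halving the prediction and alternating the updates. Their proof uses a corrected squared norm that is nondecreasing.

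**Learning without a step-size condition.** Lazarsfeld et al. (2025) prove constant regret for optimistic fictitious play in $2\times2$ zero-sum games.

To our knowledge, ours is the first $O(1/T)$ guarantee for a simultaneous RM variant that needs neither a step-size condition nor a mechanism that increases the norm or its floor. We use the product effect, but the argument of Sullins and Kash does not carry over. It yields square-summable strategy movement, which is false for SPRM$^+$ (Theorem 4.3).

## 3 PRELIMINARIES

**Normal-form games (NFGs).** Each player $i$ has at most $D$ actions, and its payoffs lie in an interval of length $\Delta$. At round $t$ it plays a distribution $x_i^t$. It then observes $\ell_i^t$, the vector of negated expected payoffs of its actions. Its instantaneous and cumulative regrets are
$$F_i^t=\langle \ell_i^t,x_i^t\rangle\mathbf 1-\ell_i^t,\qquad \mathrm{Reg}_i^T=\max_a\sum_{t=1}^TF_i^t(a).$$
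The social regret is $\sum_i\mathrm{Reg}_i^T$. In a two-player zero-sum game, the duality gap of the uniform average $\bar x^T$ satisfies
$$T\cdot dg(\bar x^T)=\mathrm{Reg}_0^T+\mathrm{Reg}_1^T\ge0.\tag{1}$$

**SPRM$^+$ (Farina et al., 2023).** Let $\Pi_R$ be the Euclidean projection onto $\{\theta\ge0:\|\theta\|_1\ge R\}$. Explicitly, $\Pi_R(z)=[z+\mu\mathbf 1]^+$, where $\mu\ge0$ is the least number for which this vector has 1-norm at least $R$. For $t\ge1$, the players simultaneously compute
$$\theta_i^t=\Pi_R(\hat\theta_i^t+\eta F_i^{t-1}),\qquad x_i^t=\frac{\theta_i^t}{\|\theta_i^t\|_1},\qquad \hat\theta_i^{t+1}=\Pi_R(\hat\theta_i^t+\eta F_i^t).$$
An *initialization* consists of a profile $x^0$, which determines $F^0$, and vectors $\hat\theta_i^1\ge0$ of 1-norm $R$. It is *uniform* if each $x_i^0$ and $\hat\theta_i^1$ has equal coordinates. With $R=\eta=1$ and the uniform initialization, this is MI-SPRM$^+$ without its floor update.

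**Normalized variables.** Put $\rho=R/\eta$, $p_t=\theta^t/\eta$, $w_t=\hat\theta^t/\eta$ and $f_t=F^t$, omitting the player index. In the proofs, time is a subscript. The updates become
$$p_t=\Pi_\rho(w_t+f_{t-1}),\qquad w_{t+1}=\Pi_\rho(w_t+f_t)=[w_t+f_t+\mu_t\mathbf 1]^+.\tag{2}$$
We call $\mu_t\ge0$ the *floor correction*. Note that $\langle f_t,p_t\rangle=0$.

## 4 OUR RESULTS

In normalized variables, a player's effective step size is about $1/\|p_t\|_1$. A low floor allows one player to be very unstable. However, if the opponent's regret grows, the opponent's effective step size falls. Once the opponent's norm is of order $1/\rho$, the product of the two effective step sizes is small.

Two obstacles stand between this observation and a proof. First, the norms can decrease, so the players may enter and leave the stable region repeatedly. Second, SPRM$^+$ predicts its own regret vector. Its own movement thus creates prediction error even against a stationary opponent, and the usual estimate of this error is what requires a high floor. We overcome both with a potential whose one-step inequality holds at every scale (Lemma A.1).

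**Theorem 4.1.** *[Proof is in Section A.] In a two-player NFG, let player $i$ run SPRM$^+$ with any $\eta_i,R_i>0$ and any initialization. Let $\rho_-$ and $\rho_+$ be the smaller and larger of the ratios $\rho_i=R_i/\eta_i$, and put*
$$B=\rho_+\left(1+10^9D^4\Delta^2/\rho_-^2\right).$$
*Then $\mathrm{Reg}_0^T+\mathrm{Reg}_1^T\le6B$ for every $T\ge1$. If the game is zero-sum, then also*
$$dg(\bar x^T)\le 6B/T,\qquad \max_i\mathrm{Reg}_i^T\le9B.$$

With common parameters, $B=R/\eta+10^9D^4\Delta^2\eta/R$. Both terms are needed.

**Theorem 4.2.** *[Proof is in Section B.] There are a $4\times4$ zero-sum game and a constant $c_1>0$ such that, for all $\eta,R>0$, SPRM$^+$ with the uniform initialization satisfies*
$$\sup_{T\ge1}\ T\cdot dg(\bar x^T)\ge c_1\left(\frac R\eta+\frac\eta R\right).$$

The restriction to two players is also needed.

**Theorem 4.3.** *[Proof is in Section C.] For all $\eta,R>0$, there are a three-player NFG and an initialization for which SPRM$^+$ has social regret at least*
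$$\frac{R}{3\eta}\left(\sqrt{T/3}-\frac32\right)$$
*whenever $6$ divides $T$. In this example, players 0 and 1 play a zero-sum game unaffected by player 2, and their strategies cycle with period six.*

**Discussion.** Meng et al. (2026, Section A.1) bound the weighted social regret of MI-SPRM$^+$ for any number of players. Our results show that a fixed floor suffices for bounded social regret with two players, but not with three.

Our bounds also fit their reported experiment. At $T=10^5$, their Figure 1 gives $T\cdot dg=39$, $4.0$ and $21$ for SPRM$^+$ with $\eta=0.01$, $0.1$ and $1$. This is consistent with a constant of the form $a/\eta+b\eta$. We report no new experiments.

The step size thus still affects the constant, a dependence that scale-invariant algorithms avoid. We have not optimized the factor $10^9$, and we do not claim that $D^4$ is tight.

## 5 CONCLUSIONS

In two-player NFGs, SPRM$^+$ has bounded social regret for every step size and every positive floor. The worst-case dependence on these parameters is $\Theta(R/\eta+\eta/R)$, and the guarantee does not extend to three players. We leave open the optimal dependence on $D$ and the case of extensive-form games, where each player runs many local learners.

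## REFERENCES

- Anagnostides, Panageas, Farina, Sandholm. On last-iterate convergence beyond zero-sum games. ICML, 2022.
- Cai, Farina, Grand-Clément, Kroer, Lee, Luo, Zheng. Last-iterate convergence properties of regret-matching algorithms in games. ICLR, 2025.
- Farina, Grand-Clément, Kroer, Lee, Luo. Regret Matching$^+$: (In)stability and fast convergence in games. NeurIPS, 2023.
- Farina, Kroer, Sandholm. Faster game solving via predictive Blackwell approachability. AAAI, 2021.
- Hadiji, Sachs. Stability and convergence of optimistic exponential weights with asymmetric step sizes in bimatrix games. arXiv:2607.07517, 2026.
- Hart, Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica, 2000.
- Lazarsfeld, Piliouras, Sim, Skoulakis. Optimism without regularization: Constant regret in zero-sum games. arXiv:2506.16736, 2025.
- Meng, Zhang, Yang, Li, Ding, Gao. A faster parameter-free regret matching algorithm. ICLR, 2026.
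- Nguyen, Anagnostides, Zhang, Sandholm. On the convergence of alternating regret matching algorithms. arXiv:2611.02521, 2026.
- Rakhlin, Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
- Sullins, Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.
- Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.
- Zhang, Anagnostides, Sandholm. Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407, 2025.

## A PROOF OF THEOREM 4.1

Set $n=162D$ and $J=\sqrt{10^9}\,D^2\Delta$. For a single player, define
$$\varepsilon_t=\max_a(\ell_t-\ell_{t-1})(a)-\min_a(\ell_t-\ell_{t-1})(a),\qquad U_t=\tfrac1{18}\|p_t-p_{t-1}\|_2^2 .$$
The theorem follows from the next lemma.

**Lemma A.1.** *[Proof is in Section A.1.] For any $\rho>0$ and any loss vectors whose entries have range at most $\Delta$, there are numbers $H_t\ge0$ such that*
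$$\|w_{t+1}\|_2\le\sqrt{H_t}\le\min\{\|w_t\|_2,\|p_{t+1}\|_2\}+J\qquad(t\ge1),\tag{3}$$
$$H_t-H_{t-1}\le2\rho\mu_t-U_t+3n^3\varepsilon_t^2\qquad(t\ge2).\tag{4}$$

*Proof of Theorem 4.1.* Let $j=1-i$. Then
$$\varepsilon_{i,t}\le\Delta\|x_{j,t}-x_{j,t-1}\|_1\le\frac{2\Delta\|p_{j,t}-p_{j,t-1}\|_1}{\|p_{j,t}\|_1}.$$
Since $216n^3D\Delta^2\le J^2$, Eq. (4) gives
$$H_{i,t}-H_{i,t-1}\le2\rho_i\mu_{i,t}-U_{i,t}+\frac{J^2}{\|p_{j,t}\|_1^2}U_{j,t}.\tag{5}$$
Put $K=1+J^2/\rho_-^2$. Then $B=K\rho_+$ and $J^2\le KJ^2\le B^2$. Define
$$\Phi_t=H_{0,t}+H_{1,t}+(K-1)\min\{H_{0,t},H_{1,t},4J^2\}.$$
We claim that, for $t\ge2$,
$$\Phi_t\le\max\{18B^2,\ \Phi_{t-1}+2B(\mu_{0,t}+\mu_{1,t})\}.\tag{6}$$
Label the players so that $H_{i,t-1}\ge H_{j,t-1}$.

*Case 1: $H_{j,t-1}\ge4J^2$.* By (3), both players have $\|p_t\|_1\ge J$. The increment of $\Phi$ is at most that of $H_i+H_j$. When we add the two inequalities (5), both $U$ terms have nonpositive coefficients. This gives (6).

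*Case 2: $H_{j,t-1}<4J^2$ and $H_{i,t-1}\ge4B^2$.* By (3), $\|p_{i,t}\|_1\ge B$, and the floor gives $\|p_{j,t}\|_1\ge\rho_-$. The increment of $\Phi$ is at most that of $H_i+KH_j$. By (5), this is at most
$$2B(\mu_{0,t}+\mu_{1,t})-\left(1-\frac{KJ^2}{B^2}\right)U_{i,t}-\left(K-\frac{J^2}{\rho_-^2}\right)U_{j,t}.$$
Both subtracted terms are nonnegative, so (6) holds.

*Case 3: $H_{j,t-1}<4J^2$ and $H_{i,t-1}<4B^2$.* Eq. (3) implies $\sqrt{H_t}\le\sqrt{H_{t-1}}+J$. Hence $\Phi_t\le H_{i,t}+KH_{j,t}\le9B^2+9KJ^2\le18B^2$.

This proves (6). Initially, $\Phi_1\le(1+K)(\rho_++J)^2\le8B^2$. Let
$$M=\sum_{t=1}^T(\mu_{0,t}+\mu_{1,t}),\qquad S=\|w_{0,T+1}\|_2+\|w_{1,T+1}\|_2.$$
Then (3) and (6) give $S^2\le2\Phi_T\le36B^2+4BM\le(6B+M/3)^2$.

By (2), each player satisfies $w_{T+1}\ge\sum_{t=1}^T(f_t+\mu_t\mathbf 1)$ coordinatewise. Therefore
$$\mathrm{Reg}_0^T+\mathrm{Reg}_1^T\le S-M\le6B-\tfrac23M\le6B.$$
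In a zero-sum game, (1) gives the bound on the duality gap. Using the nonnegativity in (1), as in Anagnostides et al. (2022), we also get $M\le9B$. Thus $\mathrm{Reg}_i^T\le S\le9B$. $\square$

### A.1 PROOF OF LEMMA A.1

Let $\gamma_t(a)=\ell_t(a)-\min_b\ell_t(b)$ be the suboptimality of action $a$, and let $g_t=\langle\gamma_t,x_t\rangle$. Then $f_t=g_t\mathbf 1-\gamma_t$ and $\|\gamma_t-\gamma_{t-1}\|_\infty\le\varepsilon_t$. For $t\ge0$, define a set of (suboptimality, mass) pairs,
$$\mathcal P_t=\{(g_t,0)\}\cup\{(\gamma_t(b),w_{t+1}(b)):w_{t+1}(b)>0\}.$$
Let $\Gamma_t$ be the largest first coordinate in $\mathcal P_t$. Put $\Lambda_t=\Gamma_{t-1}+\varepsilon_t$ and $\delta_t=\langle f_{t-1},x_t\rangle$. The scalar $\delta_t$ is the prediction error caused by the player's own movement. Finally, define
$$Q_t=\max_{(\gamma,m)\in\mathcal P_t,\ a}\big\{n(\gamma-\gamma_t(a))+m-w_{t+1}(a)\big\},\qquad N_t=\max\{\|w_{t+1}\|_2,\ Q_t/2\}.$$
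The quantity $Q_t$ falls as mass moves from worse to better actions. It replaces the norm when the norm is too small for the usual analysis. We use three lemmas, each valid for $t\ge1$.

**Lemma A.2.** *[Proof is in Section A.2.] We have $g_t\le\Lambda_t$, and $\gamma_t\le\Lambda_t$ on the supports of $p_t$, $w_{t+1}$ and $p_{t+1}$. Each of $p_t-w_t$, $w_{t+1}-w_t$ and $p_{t+1}-w_{t+1}$ has $\infty$-norm at most $\Lambda_t$.*

**Lemma A.3.** *[Proof is in Section A.3.] We have $n\Gamma_t\le3N_t$ and $Q_t/2\le(1-\frac1{2n})N_{t-1}+n\varepsilon_t$.*

**Lemma A.4.** *[Proof is in Section A.4.]*
$$\|w_{t+1}\|_2^2+2U_{t+1}\le\|w_t\|_2^2+2\rho\mu_t+4D\delta_t^2+4D\varepsilon_t^2.$$

*Proof of Lemma A.1.* Set
$$X_t=4D\delta_{t+1}^2+U_{t+1},\qquad H_t=N_t^2+X_t.$$
Projections are nonexpansive, so each of the three differences in Lemma A.2 has 2-norm at most $\sqrt D\Delta$. Hence $X_t\le4.5D\Delta^2$. Also $N_t\le\|w_{t+1}\|_2+n\Delta$. Since $(n+\sqrt D+\sqrt{4.5D})\Delta\le J$, we obtain (3).

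Eq. (4) is equivalent to
$$N_t^2+X_t\le N_{t-1}^2+4D\delta_t^2+2\rho\mu_t+3n^3\varepsilon_t^2.\tag{7}$$
By Lemma A.2, $|f_t|\le\Lambda_t$ on the supports of $p_t$ and $p_{t+1}$, and $\|p_{t+1}-p_t\|_\infty\le3\Lambda_t$. Together with Lemma A.3, this gives
$$X_t\le4.5D\Lambda_t^2,\qquad \Lambda_t^2\le18N_{t-1}^2/n^2+2\varepsilon_t^2.\tag{8}$$

*Case 1: $N_t=Q_t/2$.* Lemma A.3 and convexity of the square give
$$N_t^2\le\left(1-\tfrac1{2n}\right)N_{t-1}^2+2n^3\varepsilon_t^2.$$
By (8) and $n=162D$, we have $X_t\le N_{t-1}^2/(2n)+9D\varepsilon_t^2$. Adding these proves (7).

*Case 2: $N_t=\|w_{t+1}\|_2<10D\Lambda_t$.* By (8),
$$N_t^2+X_t\le105D^2\Lambda_t^2\le N_{t-1}^2+210D^2\varepsilon_t^2,$$
which proves (7).

*Case 3: $N_t=\|w_{t+1}\|_2\ge10D\Lambda_t$.* Lemma A.2 gives $\|p_{t+1}\|_1\ge9D\Lambda_t$. Since $\langle f_t,p_t\rangle=0$,
$$|\delta_{t+1}|=\frac{|\langle f_t,p_{t+1}-p_t\rangle|}{\|p_{t+1}\|_1}\le\frac{\|p_{t+1}-p_t\|_2}{9\sqrt D}.$$
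As $4/81<1/18$, we get $X_t\le2U_{t+1}$. Now (7) follows from Lemma A.4 and $\|w_t\|_2\le N_{t-1}$. $\square$

### A.2 PROOF OF LEMMA A.2

Suppose that $w\ge0$, $\|w\|_1\ge\rho$ and $0\le g\le\lambda$. Suppose also that $\gamma\ge0$ is at most $\lambda$ on the support of $w$. Then $[w+\lambda\mathbf 1-\gamma]^+\ge w$, so
$$\Pi_\rho(w+g\mathbf 1-\gamma)=[w+\beta\mathbf 1-\gamma]^+\quad\text{for some }\beta\in[g,\lambda].$$
Coordinates with $\gamma(a)>\lambda$ remain zero, and all others change by at most $\lambda$.

Apply this to $(w,g,\gamma,\lambda)=(w_t,g_{t-1},\gamma_{t-1},\Gamma_{t-1})$. It bounds $p_t-w_t$ and shows that $\gamma_t\le\Lambda_t$ on the supports of $w_t$ and $p_t$. In particular $g_t\le\Lambda_t$. The remaining claims follow by applying it to $(w_t,g_t,\gamma_t,\Lambda_t)$ and then to $(w_{t+1},g_t,\gamma_t,\Lambda_t)$. $\square$

### A.3 PROOF OF LEMMA A.3

In the definition of $Q_t$, take $\gamma=\Gamma_t$ and an action with $\gamma_t(a)=0$. This gives $n\Gamma_t\le Q_t+\|w_{t+1}\|_\infty\le3N_t$.

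Let $\beta=g_t+\mu_t$, so that $w_{t+1}=[w_t+\beta\mathbf 1-\gamma_t]^+$. We claim that every $(\gamma,m)\in\mathcal P_t$ has a partner $(\gamma',m')\in\mathcal P_{t-1}$ with
$$\gamma\le\gamma'+\varepsilon_t,\qquad m\le m'+\beta-\gamma.$$
If the pair comes from an action $b$ with $w_t(b)>0$, take $(\gamma_{t-1}(b),w_t(b))$. Otherwise the pair is $(g_t,0)$ or comes from an action with $w_t(b)=0$. In both cases $m\le\beta-\gamma$, and $\gamma\le\Lambda_t$ by Lemma A.2. Any pair with $\gamma'=\Gamma_{t-1}$ is then a partner.

Using $w_{t+1}(a)\ge w_t(a)+\beta-\gamma_t(a)$, we get
$$\begin{aligned}n(\gamma-\gamma_t(a))+m-w_{t+1}(a)&\le(n-1)(\gamma-\gamma_t(a))+m'-w_t(a)\\&\le(n-1)(\gamma'-\gamma_{t-1}(a))+m'-w_t(a)+2n\varepsilon_t\\&\le\left(1-\tfrac1n\right)Q_{t-1}+\tfrac1n\|w_t\|_\infty+2n\varepsilon_t.\end{aligned}$$
Now maximize the left side and use $Q_{t-1}\le2N_{t-1}$ and $\|w_t\|_\infty\le N_{t-1}$. $\square$

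### A.4 PROOF OF LEMMA A.4

This is the standard optimistic mirror descent calculation (Rakhlin and Sridharan, 2013), with the floor correction kept explicit. Put $u=p_t-w_t$ and $v=w_{t+1}-p_t$. The two projections give
$$\langle u+v-f_t,w_{t+1}\rangle=\rho\mu_t,\qquad\langle u-f_{t-1},v\rangle\ge0.$$
Since $\langle f_t,p_t\rangle=0$,
$$\begin{aligned}\|w_{t+1}\|_2^2-\|w_t\|_2^2&=2\rho\mu_t+2\langle f_t,v\rangle-\|u+v\|_2^2\\&\le2\rho\mu_t+2\langle f_t-f_{t-1},v\rangle-\|u\|_2^2-\|v\|_2^2\\&\le2\rho\mu_t+2\|f_t-f_{t-1}\|_2^2-\|u\|_2^2-\tfrac12\|v\|_2^2.\end{aligned}$$
With $e=\ell_t-\ell_{t-1}$, we have $f_t-f_{t-1}=\langle e,x_t\rangle\mathbf 1-e-\delta_t\mathbf 1$. Hence $2\|f_t-f_{t-1}\|_2^2\le4D(\varepsilon_t^2+\delta_t^2)$.

Nonexpansiveness gives $\|p_{t+1}-w_{t+1}\|_2\le\|u+v\|_2$. Therefore
$$18U_{t+1}\le(\|u\|_2+2\|v\|_2)^2\le9\left(\|u\|_2^2+\tfrac12\|v\|_2^2\right).$$
Substituting both bounds proves the lemma. $\square$

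## B PROOF OF THEOREM 4.2

We construct a trajectory on which the column player's norm shrinks toward the floor while the row player's norm grows. Farina et al. (2023) and Zhang et al. (2025) observed such behavior numerically for PRM$^+$ in a different game.

The row player (player 0) has payoff matrix
$$A=\begin{pmatrix}1-c&-c&r_0/2+c\zeta-1&1\\c-1&c&r_0/2-c\zeta-1&1\\0&-1-b_0&-1&E\\-1&-1&-E&0\end{pmatrix}.$$
Here $\zeta=2-s^*$ and $b_0=2/(\sigma^*r_0)$, where $s^*$ and $\sigma^*$ are the absolute constants of Lemma B.1. We will choose $c\in(0,1/2)$ small and $r_0\ge6$ large, and then $E$ large. Actions 3 and 4 serve to set up the initial state.

Write $x_t$ and $y_t$ for the two strategies, and put $\pi_t=x_t(1)-x_t(2)$. Call round $t$ *regular with parameters $(s,\sigma,r)$* if
$$w_{0,t}=\left(\tfrac r2+c(1-s),\ \tfrac r2-c(1-s),\ 0,\ 0\right),\qquad w_{1,t}=\left(0,\tfrac2{\sigma r},0,0\right),$$
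$y_t=(0,1,0,0)$, $x_t$ is supported on $\{1,2\}$, and $|r\pi_t/(2c)+s|\le c$.

The next six rounds will be approximated by the recursion
$$\begin{aligned}\hat z_{j+1}&=\hat z_j+k_j-1,&z_{j+1}&=\hat z_{j+1}+k_j-1,\\ \omega_{j+1}&=[\omega_j-z_j]^+,&k_{j+1}&=\sigma[\omega_{j+1}-z_j]^+,\end{aligned}\tag{9}$$
started from $\hat z_1=1-s$, $z_1=-s$ and $\omega_1=k_1=0$. Define the continuous functions
$$Z(s,\sigma)=\sum_{j=1}^6z_j,\qquad\Psi(s,\sigma)=\sum_{j=1}^6k_jz_j,\qquad\bar s(\sigma)=\frac{3-2\sigma}{7\sigma}.$$

**Lemma B.1.** *[Proof is in Section B.1.] There are $\sigma^*$ and $\alpha,\beta>0$ such that the compact set*
$$\mathcal U=\{(s,\sigma):|\sigma-\sigma^*|\le\alpha,\ |s-\bar s(\sigma)|\le\beta\}$$
*lies in $\mathbb R\times(0.405,0.41)$, and on $\mathcal U$:*

1. *$0<\omega_6<\min\{z_5,z_6\}$;*
2. *$|1-\hat z_7-\bar s(\sigma)|\le0.08\,|s-\bar s(\sigma)|$;*
3. *$Z>\Psi$;*
4. *$(\sigma-\sigma^*)\Psi>0$ whenever $|\sigma-\sigma^*|\ge\alpha/2$.*

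*We put $s^*=\bar s(\sigma^*)$.*

**Lemma B.2.** *[Proof is in Section B.2.] Let $c$ be below a suitable absolute constant. Suppose round $t$ is regular with $(s,\sigma)\in\mathcal U$ and $r_0\le r\le1/\rho$. Then no floor correction occurs in rounds $t,\dots,t+5$, and round $t+6$ is regular with parameters*
$$s'=1-\hat z_7+O(c),\qquad\sigma'=\sigma-c^2\big(\sigma^2\Psi+O(c+r^{-2})\big),\qquad r'=r+\frac{4c^2}r\big(Z-\Psi+O(c)\big).$$
*The implied constants are absolute.*

*Proof of Theorem 4.2.*

**Regularity persists.** Choose $c$ small and $r_0$ large. By Lemma B.1(2), $|s'-\bar s(\sigma')|\le0.08\beta+O(c)\le\beta$. Also $|\sigma'-\sigma|<\alpha/2$. By Lemma B.1(4) and compactness, $\sigma$ moves toward $\sigma^*$ whenever $|\sigma-\sigma^*|\ge\alpha/2$. Thus $(s',\sigma')\in\mathcal U$. By Lemma B.1(3), $r'^2-r^2$ is at least a positive constant. So after one regular round with $(s,\sigma)\in\mathcal U$ and $r\ge r_0$, every sixth round is regular, up to and including the first with $r>1/\rho$.

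**Round 3 is regular.** Let $E\to\infty$ and $\rho\to0$ jointly. Both initial predictions equal $(0,0,E/4,-E/4)$ plus a bounded vector. Hence $x_1$ and $y_1$ tend to the third pure strategy and put no mass on action 4. It follows that
$$f_{0,1}\to(r_0/2+c\zeta,\ r_0/2-c\zeta,\ 0,\ -\infty),\qquad f_{1,1}\to(-1,\ b_0,\ 0,\ -\infty).$$
The vectors $w_{i,2}$ tend to the positive parts of these limits, and the vectors $p_{i,2}$ tend to twice those positive parts. Their fourth coordinates are exactly zero. Thus $\pi_2\to2c\zeta/r_0>0$ and $y_2\to(0,1,0,0)$.

At round 2, rows 3, 4 and columns 1, 3, 4 therefore have masses tending to zero. Their instantaneous regrets are negative and bounded away from zero. So these coordinates eventually vanish exactly in both $w_{i,3}$ and $p_{i,3}$. The remaining coordinates give
$$r\to r_0+4c^2\zeta/r_0,\qquad s\to s^*,\qquad\sigma\to\sigma^*(1+O(c^2)),\qquad\frac{r\pi_3}{2c}\to-s^*(1+O(c^2)).$$
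For small $c$, these limits satisfy the required inequalities strictly. We can therefore fix $E$ and $\bar\rho\in(0,1/2]$ so that, for all $\rho\le\bar\rho$, round 3 is regular with $(s,\sigma)\in\mathcal U$ and $r\ge r_0$, and no earlier floor correction occurs.

**Small $\rho$.** For $\rho\le\bar\rho$, let $T+1$ be the first of the rounds $3,9,15,\dots$ with $r>1/\rho$. No floor correction has occurred. The $w$-coordinates of rows 1, 2 and column 2 have never been truncated, so each equals $\rho/4$ plus the cumulative regret of its action. By (1),
$$T\cdot dg(\bar x^T)\ge\left(\frac r2-\frac\rho4\right)-\frac\rho4\ge\frac1{4\rho}.$$

**All other $\rho$.** Testing the gap against the row strategy $(\frac12,\frac12,0,0)$ and the column strategy $(c,1-c,0,0)$ gives
$$T\cdot dg(\bar x^T)\ge\tfrac12\sum_{t=1}^Tx_t(3).$$
Since $E$ is large, the third coordinate of $f_{0,0}$ is its largest. So $x_1(3)\ge1/4$, and the supremum in the theorem is at least $1/8$.

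Moreover, $\|p_{0,t}-w_{0,1}\|_2\le2\Delta t$. For $t\le\rho/(32\Delta)$ this gives $p_{0,t}(3)\ge3\rho/16$ and $\|p_{0,t}\|_1\le9\rho/8$, so $x_t(3)\ge1/6$. The supremum is thus also at least $\lfloor\rho/(32\Delta)\rfloor/12$. The three bounds together prove the theorem. $\square$

### B.1 PROOF OF LEMMA B.1

Assume for now that no truncation occurs in $\omega_2,\dots,\omega_6$ or $k_2,\dots,k_5$, and that $k_6=0$. Then (9) gives
$$k_2=2\sigma s,\quad k_3=\sigma(3s+2),\quad k_4=\sigma(4s+5-8\sigma s),\quad k_5=\sigma(5s+9-20\sigma s-8\sigma).$$
Consequently,
$$1-\hat z_7=s+6-\sum_{j=1}^6k_j=s-14\sigma(1-2\sigma)(s-\bar s(\sigma)).$$
On $I=[0.405,0.41]$ we have $1.03<14\sigma(1-2\sigma)<1.08$, which gives item 2.

On the curve $s=\bar s(\sigma)$, the values are as follows. The last column holds for all $\sigma\in I$.

| $j$ | $7k_j$ | $7(z_j+s)$ | $z_j$ (within $0.03$) |
|---|---|---|---|
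| 1 | $0$ | $0$ | $-0.77$ |
| 2 | $6-4\sigma$ | $-7$ | $-1.77$ |
| 3 | $9+8\sigma$ | $-2-8\sigma$ | $-1.52$ |
| 4 | $12+3\sigma+16\sigma^2$ | $3+12\sigma$ | $0.36$ |
| 5 | $15-7\sigma-16\sigma^2$ | $11+10\sigma+32\sigma^2$ | $2.15$ |
| 6 | $0$ | $22-7\sigma-16\sigma^2$ | $1.59$ |

Since $\omega_j=-(z_1+\dots+z_{j-1})$, the last column confirms the assumed pattern with strict inequalities, including $0<\omega_6<z_5$. The pattern therefore also holds near the curve. Summing the table gives
$$7\sigma Z=16\sigma^3+7\sigma^2+39\sigma-18,$$
$$49\sigma\Psi=-126+225\sigma+166\sigma^2+254\sigma^3-192\sigma^4-512\sigma^5.$$
Both polynomials are strictly increasing on $I$. The first equals $0.006057$ at $0.405$, so $z_6-\omega_6=Z>0$ on the curve. The second is below $-1.5$ at $0.405$ and above $0.3$ at $0.41$. Let $\sigma^*$ be its root in $I$.

Items 1–3 hold in a neighborhood of $(\bar s(\sigma^*),\sigma^*)$, and item 4 holds on the curve. Choosing first $\alpha$ and then $\beta$ small proves the lemma. $\square$

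### B.2 PROOF OF LEMMA B.2

Number the rounds $t,\dots,t+6$ by $j=1,\dots,7$, and put $b=2/(\sigma r)$. In this proof only, let the symbols of (9) denote the actual scaled quantities
$$\hat z_j=\frac{w_{0,j}(1)-w_{0,j}(2)}{2c},\qquad z_j=\frac{r\pi_j}{2c},\qquad\omega_j=\frac{r\,w_{1,j}(1)}{2c},\qquad k_j=\frac{y_j(1)}c.$$
While only actions 1 and 2 are played, the expected payoff is $c\pi_j(k_j-1)$, and
$$\begin{aligned}f_{0,j}(1)-f_{0,j}(2)&=2c(k_j-1),&f_{0,j}(1)+f_{0,j}(2)&=4c^2z_j(1-k_j)/r,\\f_{1,j}(1)&=-2c(1-ck_j)z_j/r,&f_{1,j}(2)&=b\sigma c^2k_jz_j.\end{aligned}\tag{10}$$
We show by induction over the six steps that the scaled quantities are $O(1)$ and that only actions 1 and 2 have mass. Given this up to step $j$, and for small $c$, three facts follow.

- The expected payoff is $O(c^2)$. Rows 3, 4 pay at most $-1/2$, and columns 3, 4 cost at least $1$. These actions have negative instantaneous regret.
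- In the next $w$ and $p$, the first two row coordinates are positive and sum to $r(1+O(c^2))$. The second column coordinate is $b(1+O(c^2))$.
- Since $b\ge4/r\ge4\rho$ and $r\ge6$, the floor is inactive in both projections. So actions 3 and 4 keep zero mass.

Eq. (10) then yields
$$\begin{aligned}\hat z_{j+1}&=\hat z_j+k_j-1,&z_{j+1}&=(\hat z_{j+1}+k_j-1)(1+O(c^2)),\\\omega_{j+1}&=[\omega_j-(1-ck_j)z_j]^+,&k_{j+1}&=\sigma[\omega_{j+1}-(1-ck_j)z_j]^+(1+O(c)).\end{aligned}$$
This closes the induction and shows that the scaled quantities are within $O(c)$ of the solution of (9).

By Lemma B.1(1) and compactness, $k_6=\omega_7=k_7=0$ exactly. Let $r'$ be the new sum of the row coordinates and $b'$ the new second column coordinate. Summing (10) gives the stated formula for $r'$, and
$$b'=b\big(1+c^2\sigma(\Psi+O(c))\big).$$
Taking $s'=1-\hat z_7$ and $\sigma'=2/(b'r')$ gives the other two formulas. Finally, $k_6=0$ implies $r'\pi_7/(2c)=-s'(1+O(c^2))$, so round $t+6$ is regular. $\square$

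## C PROOF OF THEOREM 4.3

We treat $\rho=3$. The general case follows by multiplying the payoffs and the normalized initial vectors by $\rho/3$.

Players 0 and 1 play Rock-Paper-Scissors, with payoffs $G(a_0,a_1)$ and $G(a_1,a_0)$, where
$$G=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.$$
Both start from $x_0=p_0/3$ with $p_0=(2,0,1)$, and from $w_1=(5,2,2)/3$. By symmetry their states remain equal, and $f_t=Gx_t$. Eq. (2) gives
$$p_1=(2,1,0),\qquad w_2=(4,4,1)/3,\qquad p_2=(1,2,0),\qquad w_3=(2,5,2)/3.$$
Thus $(p_2,w_3)$ is a cyclic shift of $(p_0,w_1)$. Since $G$ commutes with cyclic shifts, the trajectory has period six. Its average over a period is uniform, so both players have regret zero whenever $6$ divides $T$.

Player 2 starts uniformly and has two actions, with payoffs $e(a_0,a_1)$ and $-e(a_0,a_1)$. Here
$$e(a_0,a_1)=\tfrac12\big(\varphi_1(a_0)\varphi_1(a_1)-\varphi_2(a_0)\varphi_2(a_1)\big),\qquad\varphi_k(a)=3\cdot\mathbf 1[a=k]-1.$$
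Along the cycle, the expectation of $e$ is $0,\frac12,-\frac12$ for $t\equiv0,1,2\pmod 3$, respectively.

Suppose that player 2 has $w_{3k+1}=(b_k,b_k)$ with $b_k\ge3/2$, as it does for $k=0$. Its next three rounds are as follows.

1. Its prediction is zero, so it plays uniformly and receives the regret vector $(\frac12,-\frac12)$.
2. It plays in proportion to $(b_k+1,b_k-1)$ and receives $(-\frac12,\frac12)+\frac1{2b_k}\mathbf 1$.
3. It receives the zero vector.

No truncation or floor correction occurs, so $b_{k+1}=b_k+1/(2b_k)$. Hence $b_k^2\ge k$, and the regret of player 2 after $T=3k$ rounds is $b_k-\frac32\ge\sqrt{T/3}-\frac32$. When $6$ divides $T$, this is also the social regret. $\square$
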